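\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\bwk}{\mathsf{BwK}}
\newcommand{\track}{\texttt{TrackPlan}}
\newcommand{\grow}{\texttt{GrowOrLearn}}

\title{Instance-Optimal Budgets for Bandits with\\ Non-monotonic Knapsacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In bandits with non-monotonic knapsacks~\citep{kk22}, each of $k$ arms randomly raises or lowers the budgets of $m$ resources. The existing theory relies on a null arm that safely refills every resource. We remove that arm and ask how much initial budget a learner needs to last $T$ rounds. Our main result is that, on \emph{every} instance, it needs at most $k\cdot\mathrm{poly}(m,\log(kT))$ times the budget needed by the best dynamic policy that \emph{knows} the distributions. The result assumes no positive drift, gap or non-degeneracy, the algorithm solves polynomially many semidefinite programs, and the factor $k$ is necessary. Consequently, one algorithm has near-optimal cumulative constraint violation on all instances, whether that optimum is constant or polynomial in $T$. The proof replaces the usual linear programming (LP) relaxation by a second-moment relaxation and rounds it with linear feedback. The same tools give a Markov decision process (MDP) policy that matches the optimal reward up to an additive constant using $O(\sqrt m\log(kmT))$ times more storage, and a nearly tight trade-off between storage and regret for learning.
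\end{abstract}

\section{Introduction}

Bandits with knapsacks ($\bwk$)~\citep{bks18} describe a learner whose actions use up limited resources and who must stop when one of them runs out. Kumar and Kleinberg~\citep{kk22} let actions replenish resources too. A striking feature of their model is that the initial budget can be a constant, because the learner can produce what it later consumes. This feature depends on a known null arm that never lowers a budget and raises all of them in expectation. They discuss weakening this to the existence of a mixture of arms with positive drift, and expect qualitatively different behavior when there is no such mixture.

Many systems have neither. Suppose two depots share a fleet of vehicles. One arm sometimes moves a vehicle from the first depot to the second, and another sometimes moves one back. The other arms add or lose vehicles at random, with no gain on average. No mixture increases both stocks. A manager who knows the arms can operate forever with one vehicle per depot, whereas general-purpose guarantees for a learner ask for order $\sqrt{kT}$ vehicles~\citep{ad14}. Parameters of the LP relaxation cannot identify the right amount. A single arm with drift $0$ and a single arm with drift uniform on $\{\pm1\}$ have the same LP, yet the first needs no budget and the second needs order $\sqrt T$.

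We therefore compare directly with the best informed policy. \emph{If some policy that knows the distributions can avoid running out with budget $b$, how much does a learner need?}

\paragraph{Contributions}
Our main contribution is a learning algorithm, \grow. If any informed policy lasts $T$ rounds with probability $1/2$ from a budget vector $b\ge\one$, then \grow\ lasts $T$ rounds with probability $1-\delta$ from the budget vector $Cb$, where
\[
  C=O\big(k\,m^4\log^4(kT/\delta)\big)
\]
(Theorem~\ref{thm:main}). The hidden constant is absolute, and linear dependence on $k$ is necessary (Theorem~\ref{thm:lower}). The informed policy is unrestricted. It may exploit variances, correlations and conservation laws, and it may build large stocks of some resources in order to operate noisy arms later. For the depots, $k\cdot\mathrm{polylog}(kT)$ vehicles suffice.

The algorithm rests on a semidefinite relaxation and a rounding procedure, \track, which also give guarantees on reward. Let $\opt_K$ be the optimal informed reward when at most $K$ units of each resource can be stored. With known distributions, one semidefinite program yields reward $\opt_K-1$ using storage $O(K\sqrt m\log(kmT))$ (Theorem~\ref{thm:mdp}). With unknown distributions and storage $K'$, we obtain regret $\tilde O(\opt_K\cdot kK/K'+\sqrt{kT})$ for fixed $m$ (Theorem~\ref{thm:reward}). The first term cannot be improved beyond logarithms.

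\paragraph{Related Work}
Kumar and Kleinberg~\citep{kk22} prove constant regret for known distributions and logarithmic regret for unknown ones, given a null arm and separation assumptions on the LP. Later work gives $\tilde O(\sqrt T)$ regret in terms of a per-round budget or replenishment margin~\citep{bccf24,csm26}, and shows that degenerate instances can force regret $\Omega(\sqrt T)$ even for known distributions~\citep{chen26}. Freund, Lykouris and Weng~\citep{flw23} bound the cost of learning in queueing systems in terms of a similar margin. Our bounds involve no margin. In exchange they use resource augmentation, so they do not imply the regret bounds of~\citep{kk22}.

The closest learning problem is the survival bandit, posed by Perotto et al.~\citep{perotto19}. Riou, Honda and Sugiyama~\citep{rhs22} give Pareto-optimal policies for it and point out that a null arm removes its central difficulty. That problem has one resource, and they assume that some fixed arm can survive forever. With several resources, survival may require feedback, as the depots show. For known distributions, Ajdar\'ow~\citep{ajdarow25} classifies the asymptotic lifetime of a fixed strongly connected probabilistic vector addition system as its budget grows. That analysis also pumps some counters in order to absorb the noise of further actions. To our knowledge, no earlier result for several resources compares the budget of a learner with the optimal informed budget uniformly over instances.

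Two ingredients are adapted from elsewhere. Relaxations derived from quadratic test functions are due to Bertsimas, Paschalidis and Tsitsiklis~\citep{bpt94} and Kumar and Kumar~\citep{kumar94}, who use them to bound the performance of queueing networks. Our feedback rule and its moment generating function analysis extend the self-balancing walk of Alweiss, Liu and Sawhney~\citep{als21}. The new observation is that any solution of such a relaxation supplies the coefficients of such a walk, even when the solution is computed from estimates. We also use the standard devices of optimism and count-based phases~\citep{ad14,joa10}.

\section{Preliminaries}

\subsection{Model}

There are $k$ arms, $m$ resources and $T\ge2$ rounds. In round $t$ the decision-maker pulls an arm $x_t$ and observes a fresh sample $(r_t,d_t)\in[0,1]\times[-1,1]^m$ from that arm's distribution. We call $r_t$ the reward and $d_t$ the drift. Arm $x$ has mean reward $\mu^r_x$, mean drift $\mu_x$ and second-moment matrix $Q_x=\E_x[dd^\top]$.

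By default storage is unlimited and the budget vector is $B_t=B_0+S_t$, where $S_t=\sum_{s\le t}d_s$. With \emph{storage $K\ge 1$}, we instead have $B_0=K\one$ and $B_t=\min\{K\one,B_{t-1}+d_t\}$. \emph{Ruin} occurs in the first round in which a budget is negative. As in $\bwk$, the process then ends and only earlier rewards count. The decision-maker \emph{survives} if there is no ruin in rounds $1,\dots,T$.

A \emph{policy} may be randomized and history-dependent, and it knows the distributions. A \emph{learning algorithm} does not know them. We write $\opt_K$ for the supremum of the expected reward over policies with storage $K$.

\begin{definition}[Sufficient budget]
A vector $b\in[1,\infty)^m$ is \emph{sufficient} if some policy with $B_0=b$ and unlimited storage survives with probability at least $1/2$.
\end{definition}

Inequalities, minima and quotients of vectors are coordinatewise. The norm $\|\cdot\|$ is Euclidean, $\preceq$ is the semidefinite order, and logarithms are natural.

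\subsection{Semidefinite Programming Relaxation}\label{sec:sdp}

A \emph{scale} is a vector $y\ge\sqrt m\,\one$. When we work at scale $y$, the symbols $d_t,\mu_x,Q_x$ refer to the scaled drift $d_t/y$, whose norm is at most $1$.

To treat known and unknown distributions together, we give each arm a vector $\hat\mu_x$, a symmetric matrix $V_x$ and a number $\rho_x\ge0$. These estimates are \emph{valid} if, for every $x$,
\begin{equation}\label{eq:valid}
  \hat\mu_x\hat\mu_x^\top\preceq V_x,\qquad
  (\hat\mu_x-\mu_x)(\hat\mu_x-\mu_x)^\top\preceq\rho_xV_x,\qquad
  \tfrac12Q_x\preceq V_x\preceq2Q_x+2\rho_xI .
\end{equation}
The \emph{exact} estimates $(\mu_x,Q_x,0)$ are valid.

\begin{definition}[Plan]
A plan consists of $N_x\ge0$ and $Z_x\in\R^m$ for each arm, vectors $g\in\R^m$ and $h\in\R^m_{\ge0}$, and an $m\times m$ matrix $H$ with rows $H_j$. We require $\|Z_x\|\le N_x$, $\sum_xZ_x=0$, $\|H_j\|\le h_j$, and positive \emph{length} $\ell=\sum_xN_x$. Define
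\[
  V=\sum_xN_xV_x,\quad \rho=\sum_xN_x\rho_x,\quad
  M=\sum_x\hat\mu_xZ_x^\top-H,\quad f=g+h-\sum_xN_x\hat\mu_x .
\]
It is a \emph{$\kappa$-plan} if
\begin{align}
  ff^\top&\preceq\rho V,\label{eq:P1}\\
  \tfrac14V+\tfrac1\ell HH^\top+M+M^\top&\preceq(\kappa+5\rho)I.\label{eq:P2}
\end{align}
\end{definition}

Here $N_x$ represents the number of pulls of $x$, $g$ the net gain in budget, and $h$ the amount discarded. The variables $Z_x$ and $H$ record where the budget tends to be when $x$ is pulled or a resource is discarded. With exact estimates, \eqref{eq:P1} is the balance equation of the LP. Constraint~\eqref{eq:P2} says that noise must be offset by negative correlation between budget and drift.

By Schur complements, the $\kappa$-plans are the feasible set of a semidefinite program (SDP) of size $\mathrm{poly}(k,m)$. Multiplying all variables of a $\kappa$-plan by $\alpha>0$ gives an $\alpha\kappa$-plan.

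\begin{lemma}\label{lem:relax}
Fix a scale and valid estimates. Consider a policy, a stopping time $1\le\tau\le T$, and an adapted process $X_t=X_{t-1}+d_t-w_t$ with $w_t\ge0$. Suppose that $X_{t-1}$, $X_{t-1}+d_t$ and $X_t$ have norm at most $1/2$ for $1\le t\le\tau$. Then there is a $1$-plan with
\[
  N_x=\E\,\#\{t\le\tau:x_t=x\},\qquad g=\E[X_\tau-X_0],\qquad h=\E\sum_{t\le\tau}w_t .
\]
\end{lemma}

The lemma follows by telescoping $(u^\top X_t)^2$ after centering $X_t$. Applying it to a policy with finite storage gives an upper bound on the reward. Both proofs are in Appendix~\ref{app:relax}.

\begin{corollary}\label{cor:sdp}
At scale $y=3K\sqrt m\,\one$, with valid estimates and any numbers $\bar r_x\ge\mu^r_x$,
\begin{equation}\label{eq:sdp}
  \max\Big\{\sum_xN_x\bar r_x:\ 1\text{-plans with }1\le\ell\le T,\ \|g\|\le1\Big\}
\end{equation}
is at least $\opt_K$.
\end{corollary}

\subsection{Assumptions}

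We assume nothing about the distributions beyond bounded support. In particular, there need not be a null arm, and the LP may be degenerate. All constants hidden by $O(\cdot)$ and $\Omega(\cdot)$ are absolute, and we have not optimized them. We treat SDPs as solved exactly.

\section{MDP Policy with Storage Augmentation}\label{sec:mdp}

This section shows how to execute a plan. \track\ (Algorithm~\ref{alg:track}) pulls arms in roughly the planned proportions and tilts these proportions linearly in the deviation $\xi$ from the planned trajectory. We explain the idea for one resource before giving the general statement.

\subsection{Special Case: One Resource}

This subsection is only intuition. Take exact estimates and no discarding. If the total second moment $V$ is much larger than $\kappa$, then \eqref{eq:P2} forces $M=\sum_x\mu_xZ_x$ to be negative and of order at least $V$. Suppose we pull $x$ with probability $(N_x+Z_x\xi/c)/\ell$. In each round, $\xi$ contracts at rate $|M|/(c\ell)$ and receives noise of variance about $V/\ell$. Its variance therefore stays $O(c)$. The sizes of the drifts cancel in this calculation, which is why no separation assumption is needed.

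\subsection{General Case: Multiple Resources}

\begin{algorithm}[ht]
\caption{\track}\label{alg:track}
\DontPrintSemicolon
\KwIn{a scale, a plan of length $\ell\ge1$, numbers $\Lambda\ge1$ and $c\ge3600\Lambda$.}
Set $R=60\sqrt{c\Lambda}$ and $\xi_0=0$.\;
Let $\mathcal U$ consist of the $m$ coordinate vectors, the vectors $Z_x/N_x$ with $N_x>0$, and the vectors $H_j^\top/h_j$ with $h_j>0$.\;
\For{$s=1,\dots,\lceil\ell\rceil$}{
  Pull arm $x$ with probability $\pi_{s,x}=(N_x+Z_x^\top\xi_{s-1}/c)/\ell$ and observe the scaled drift $d_s$.\;
  Set $w_s=(h+H\xi_{s-1}/c)/\ell$ and $\xi_s=\xi_{s-1}+d_s-w_s-g/\ell$.\;
  If $|v^\top\xi_s|>R$ for some $v\in\mathcal U$, abort.\;
}
\end{algorithm}

The vectors $w_s$ are only bookkeeping, and nothing is actually thrown away. Since $R\le c$ and $\sum_xZ_x=0$, in every round that is played $\pi_s$ is a probability vector, $w_s\ge0$, and
\begin{equation}\label{eq:prob}
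  (1-R/c)\,N_x/\ell\le\pi_{s,x}\le(1+R/c)\,N_x/\ell .
\end{equation}
After every round $s$ that does not end in an abort,
\begin{equation}\label{eq:path}
  \sum_{i\le s}(d_i-w_i)=\frac s\ell\,g+\xi_s,\qquad \frac s\ell\le2,\qquad\|\xi_s\|_\infty\le R .
\end{equation}

\begin{theorem}\label{thm:mdp}
For every instance and every $K\ge1$, there is a policy with storage $K'=O(K\sqrt m\log(kmT))$ and expected reward at least $\opt_K-1$. It solves~\eqref{eq:sdp} once and calls \track\ once.
\end{theorem}

The proofs for this section are in Appendix~\ref{app:mdp}. The theorem follows from Corollary~\ref{cor:sdp} and the next lemma.

\begin{lemma}\label{lem:track}
Run \track\ on a $\kappa$-plan for valid estimates, with $\Lambda\ge4\rho$ and $c\ge\kappa+5\rho$. Let $A_s$ be the event that its round $s$ is played. For $s\le\lceil\ell\rceil$ and $\|u\|\le1/3$,
\begin{equation}\label{eq:mgf}
  \E\big[\exp(u^\top\xi_s)\,\one_{A_s}\big]\le\exp\big(400c\|u\|^2+4\rho\big).
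\end{equation}
The probability of an abort within $T$ rounds is at most $2(k+2m)Te^{-\Lambda}$.
\end{lemma}

Going back one round replaces $u$ by $u+M^\top u/(c\ell)$, at a cost proportional to $u^\top Vu$. By~\eqref{eq:P2}, the same step reduces $\|u\|^2$ in proportion to $u^\top Vu$, so the costs telescope. Estimation error enters only through the scalar $\rho$. The feedback that absorbs the noise thus also absorbs the bias of the estimates, and this is what makes learning possible.

\section{Learning Algorithm with Instance-Optimal Budget}\label{sec:learn}

A policy with unlimited storage may let its budgets range over many orders of magnitude, so no single scale describes it. Our algorithm, \grow\ (Algorithm~\ref{alg:grow}), takes its scale from its own current budgets. In each phase it finds a plan that risks a tiny fraction of each budget and either increases some budgets or increases some sample counts. Such a plan exists as long as the budgets are well above a sufficient vector. Budgets and counts can grow only polynomially in $T$, so there are few phases and the risks add up to little.

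\subsection{Additional Notation and Preliminaries}

Fix $\delta\in(0,1/2]$ and set
\[
  \lambda_0=\log(8kT/\delta),\qquad\lambda=\lceil(m+2)\lambda_0\rceil,\qquad L=50\lambda .
\]
Let $n_x$ be the number of samples of arm $x$ at the start of the current phase. At a given scale, let $\hat\mu_x$ and $\hat Q_x$ be the empirical mean and second-moment matrix of their drifts. The \emph{empirical estimates} are
\[
  \hat\mu_x,\qquad\rho_x=L/n_x,\qquad V_x=\hat Q_x+\rho_xI .
\]
The \emph{novelty} of a plan is $\omega=\sum_xN_x/n_x$, so that $\rho=L\omega$.

\begin{definition}[Clean event]
The clean event is that, for every arm and every $1\le n\le T$, the first $n$ samples of the arm give estimates that satisfy~\eqref{eq:valid} at every scale, and their mean reward is within $\sqrt{\lambda_0/n}$ of the true mean.
\end{definition}

\begin{lemma}\label{lem:clean}
The clean event has probability at least $1-\delta/2$.
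\end{lemma}

\begin{lemma}\label{lem:count}
Suppose $n_x\ge L$ for all $x$ and $R\le c/2$. Except with probability $e^{-\lambda}$, if a call to \track\ completes all its rounds, then the new counts $n'_x$ satisfy $\prod_x(n'_x/n_x)\ge0.98+\omega/4$.
\end{lemma}

Both lemmas are Chernoff bounds, the first applied over a net of directions. All upper bounds in this section are proved in Appendix~\ref{app:learn}.

\subsection{Learning Algorithm and Budget Analysis}

Set
\[
  \eta=\frac1{200\,m\log T},\qquad F=\Big\lceil\frac{10^6L}{\eta^2}\Big\rceil,\qquad
  C=\frac{40kF}{\eta}=O\big(km^4\log^3T\,\log(kT/\delta)\big).
\]

\begin{algorithm}[ht]
\caption{\grow}\label{alg:grow}
\DontPrintSemicolon
\KwIn{horizon $T$, confidence $\delta$, initial budget $B_0\ge C\one$.}
Pull each arm $8F$ times.\;
\While{rounds remain}{
  Let $Y$ be the current budget. Fail unless $Y\ge B_0/2$.\;
  Compute the empirical estimates at scale $y=Y/(kF)$.\;
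  Find a $10F$-plan with $\ell\ge1$, $h=0$, $g\ge-\eta F\one$ and $\frac1F\sum_jg_j+\omega=1$. Fail if there is none.\label{line:plan}\;
  Call \track\ with $c=20F$ and $\Lambda=8L$. Fail if it aborts.\;
}
\end{algorithm}

Each iteration of the loop is a \emph{phase}. All of our algorithms are cut off after round $T$.

\begin{theorem}\label{thm:main}
For every instance, if $B_0\ge Cb$ for some sufficient vector $b$, then the following holds with probability at least $1-\delta$. \grow\ does not fail, it keeps $B_t\ge B_0/2$ for all $t\le T$, and it solves at most $14km\log T$ SDPs.
\end{theorem}

The algorithm is not told $b$, so the theorem applies to all sufficient vectors at once. It follows from two lemmas.

\begin{lemma}\label{lem:feasible}
If the estimates are valid and $Y\ge Cb/2$ for a sufficient $b$, then the program in Line~\ref{line:plan} is feasible.
\end{lemma}

We imagine restarting the informed policy, and stop it once it has made constant progress, as measured by the learner's current budgets and counts. Until then its position is bounded at the learner's scale, so Lemma~\ref{lem:relax} applies. We then multiply the resulting plan by about $F$. This multiplies its progress by $F$ but its tracking error by only $\sqrt F$.

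\begin{lemma}\label{lem:progress}
Consider a phase that does not fail. Throughout it, $B_t\ge(1-3\eta/k)Y$. If it completes and the inequality of Lemma~\ref{lem:count} holds, then it multiplies
\[
  \Phi=\prod_jB_{t,j}^{\,k}\cdot\prod_xn_x
\]
by at least $e^{1/6}$.
\end{lemma}

The potential $\Phi$ can grow by a factor of at most $T^{km+k}$. Hence there are $O(km\log T)$ phases, and together they lose only a constant fraction of any budget.

The theorem can also be read as a guarantee on constraint violation. Let play continue regardless of ruin, and define the largest cumulative violation $D_T=\max_{0\le t\le T}\max_j(-S_{t,j})$.

\begin{corollary}\label{cor:violation}
There is a learning algorithm, given only $k$, $m$ and $T$, such that on every instance
\[
  \E[D_T]\le O\big(km^4\log^4(kT)\big)\cdot\Big(1+\inf_{\text{policies}}\E[D_T]\Big).
\]
\end{corollary}

A reward target $v\in[0,1]$ can be included as an extra resource with drift $r_t-v$. Suppose some policy, with probability $1/2$, survives from $b\ge\one$ and keeps its cumulative reward at least $vt-W$ at all times $t$, where $W\ge1$. Then with probability $1-\delta$, \grow\ survives from $Cb$ and keeps its reward at least $vt-CW$ at all times. Here $C$ is computed for $m+1$ resources.

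\subsection{Reward Maximization}

When no target is given, we repeatedly solve~\eqref{eq:sdp} with optimistic rewards and execute a portion of the solution whose novelty is at most $1$.

\begin{theorem}\label{thm:reward}
For $K\ge1$ and $\epsilon\in(0,1/2]$, there is a learning algorithm with storage $K'=O(Kkm^{3/2}\log^2(kT)/\epsilon)$ that solves $O(k\log T)$ SDPs and, on every instance, has expected reward at least
\[
  (1-\epsilon)\opt_K-O\big((\sqrt{kT}+km)\log(kT)\big).
\]
\end{theorem}

\subsection{Lower Bounds}

\begin{theorem}\label{thm:lower}
Let $m=1$ and $k\ge16$.
\begin{enumerate}
\item[(i)] For integers $b\ge2$ and $T\ge kb^2$, there are $k$ instances on which $b$ is sufficient, such that any learning algorithm surviving on each with probability $1/2$ has $B_0\ge kb/4096-2$.
\item[(ii)] Suppose $K\ge16\log T$ and $K':=\sqrt{kT}/256\ge kK$. Every learning algorithm with storage $K'$ has, on some instance, expected reward at most $\big(1-\Omega(kK/(K'\log T))\big)\opt_K$.
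\end{enumerate}
\end{theorem}

Both parts hide one slightly better arm among $k$, as in~\citep{acfs02}. Related losses for one resource or queue appear in~\citep{rhs22,flw23}. The proof is in Appendix~\ref{app:lower}.

\section{Conclusion}

For any fixed number of resources, not knowing the distributions multiplies the required budget by at most $k$, up to logarithms, on every instance, and this factor is attained. The guarantee needs no safe arm and no condition on the LP.

We do not know the best dependence on $m$ and $T$. In particular, it is open whether a factor $k\cdot\mathrm{polylog}(kmT)$ is possible, and whether some factor depending only on $k$ and $m$ suffices for an infinite horizon. Extensions to contexts and to structured arm sets are also open.

\appendix

\section{Proofs for Section~\ref{sec:sdp}}\label{app:relax}

For valid estimates and any $N\ge0$, \eqref{eq:valid} and the Cauchy--Schwarz inequality give
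\begin{equation}\label{eq:bias}
  \sum_xN_x|u^\top(\hat\mu_x-\mu_x)|\le\sum_xN_x\sqrt{\rho_x\,u^\top V_xu}\le\sqrt{\rho\,u^\top Vu}
  \qquad\text{for all }u\in\R^m .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:relax}}

Sums over $t$ run from $1$ to $\tau$. We have $\ell=\E\tau$. Let $\bar X=\ell^{-1}\E\sum_tX_{t-1}$, and put $U_t=X_t-\bar X$ and $U'_t=U_{t-1}+d_t$. For $t\le\tau$ these vectors have norm at most $1$. Define
\[
  Z_x=\E\sum_t\one[x_t=x]\,U_{t-1},\qquad H=\E\sum_tw_t(U'_t)^\top .
\]
Then $\|Z_x\|\le N_x$, $\sum_xZ_x=0$ and $\|H_j\|\le h_j$.

The event $\{t\le\tau\}$ is determined before round $t$. Given the past and $x_t=x$, the drift has mean $\mu_x$ and second moment $Q_x$. Hence $g+h=\sum_xN_x\mu_x$, so $f=\sum_xN_x(\mu_x-\hat\mu_x)$. Now~\eqref{eq:bias} gives~\eqref{eq:P1}.

For any $u$,
\[
  (u^\top U_t)^2-(u^\top U_{t-1})^2=(u^\top d_t)^2+2(u^\top d_t)(u^\top U_{t-1})+(u^\top w_t)^2-2(u^\top w_t)(u^\top U'_t).
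\]
Let $Q=\sum_xN_xQ_x$ and $M^\circ=\sum_x\mu_xZ_x^\top-H$. Summing over $t$ and taking expectations,
\[
  u^\top Qu+2u^\top M^\circ u+\E\sum_t(u^\top w_t)^2\le\E(u^\top U_\tau)^2\le\|u\|^2 .
\]
We combine this with three bounds:
\begin{align*}
  \tfrac1\ell\|H^\top u\|^2&\le\tfrac1\ell\Big(\E\sum_t|u^\top w_t|\Big)^2\le\E\sum_t(u^\top w_t)^2,\\
  2u^\top(M-M^\circ)u&\le2\|u\|\sqrt{\rho\,u^\top Vu}\le\tfrac14u^\top Vu+4\rho\|u\|^2,\\
  \tfrac12u^\top Vu&\le u^\top Qu+\rho\|u\|^2 .
\end{align*}
They follow from Cauchy--Schwarz, from \eqref{eq:bias} with $\|Z_x\|\le N_x$, and from~\eqref{eq:valid}, respectively. Adding the four inequalities gives
\[
  \tfrac14u^\top Vu+\tfrac1\ell\|H^\top u\|^2+2u^\top Mu\le(1+5\rho)\|u\|^2,
\]
which is~\eqref{eq:P2} with $\kappa=1$.\qed

\subsection{Proof of Corollary~\ref{cor:sdp}}

Take a policy with storage $K$, and let $\tau$ be the minimum of $T$ and its ruin time. Let $X_t=(B_t-\frac K2\one)/y$, and let $w_t$ be the scaled overflow. Up to time $\tau$, every budget lies in $[-1,K+1]$ both before and after overflow. Since $K/2+1\le3K/2$, the norm conditions of Lemma~\ref{lem:relax} hold.

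The resulting $1$-plan has $1\le\ell\le T$ and $\|g\|\le1$. The policy earns at most $\sum_xN_x\mu^r_x\le\sum_xN_x\bar r_x$. The maximum in~\eqref{eq:sdp} is attained because the feasible set is closed and bounded, with $h$ bounded through~\eqref{eq:P1}.\qed

\section{Proofs for Section~\ref{sec:mdp}}\label{app:mdp}

\subsection{Proof of Lemma~\ref{lem:track}}

\emph{One step.} Let $\|u\|\le1$, and condition on a history in which round $s$ is played. Since $|u^\top d_s|\le1$ and $e^z\le1+z+z^2$ for $z\le1$,
\[
  \log\E[\exp(u^\top d_s)\mid\text{past}]\le\sum_x\pi_{s,x}\big(u^\top\mu_x+u^\top Q_xu\big).
\]
The vector $w_s$ is determined by the past, and the definitions give
\[
  \sum_x\pi_{s,x}\mu_x-w_s-\frac g\ell=\frac{M\xi_{s-1}}{c\ell}-\frac f\ell+\sum_x\pi_{s,x}(\mu_x-\hat\mu_x).
\]
By~\eqref{eq:prob}, $\pi_{s,x}\le2N_x/\ell$. By~\eqref{eq:P1} and~\eqref{eq:bias}, the last two terms together have inner product with $u$ at most
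\[
  \frac3\ell\sqrt{\rho\,u^\top Vu}\le\frac{3}{2\ell}\big(\rho+u^\top Vu\big).
\]
By~\eqref{eq:valid}, $\sum_x\pi_{s,x}u^\top Q_xu\le4u^\top Vu/\ell$. Writing $u'=u+M^\top u/(c\ell)$, we obtain
\begin{equation}\label{eq:step}
  \E[\exp(u^\top\xi_s)\mid\text{past}]\le\exp\Big((u')^\top\xi_{s-1}+\frac{6u^\top Vu+2\rho}{\ell}\Big).
\end{equation}

\emph{Contraction.} Using $\|Z_x\|\le N_x$ and $\hat\mu_x\hat\mu_x^\top\preceq V_x$,
\[
  \|M^\top u\|^2\le2\Big(\sum_xN_x|u^\top\hat\mu_x|\Big)^2+2\|H^\top u\|^2\le2\ell\,u^\top Vu+2\|H^\top u\|^2 .
\]
By~\eqref{eq:P2} and $c\ge\kappa+5\rho$, we have $2u^\top Mu\le c\|u\|^2-\frac14u^\top Vu-\frac1\ell\|H^\top u\|^2$. Since $c\ge16$, these two bounds give
\begin{equation}\label{eq:contract}
  \|u'\|^2=\|u\|^2+\frac{2u^\top Mu}{c\ell}+\frac{\|M^\top u\|^2}{c^2\ell^2}
  \le\Big(1+\frac1\ell\Big)\|u\|^2-\frac{u^\top Vu}{8c\ell}.
\end{equation}

\emph{Iteration.} Let $u_0=u$ with $\|u\|\le1/3$, and let $u_{i+1}=u_i'$. For $i\le s\le2\ell$, \eqref{eq:contract} gives $\|u_i\|^2\le(1+1/\ell)^i\|u\|^2\le e^2\|u\|^2\le1$. Summing~\eqref{eq:contract},
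\[
  \sum_{i<s}\frac{u_i^\top Vu_i}{8c\ell}\le\|u\|^2+\frac1\ell\sum_{i<s}\|u_i\|^2\le\Big(1+\frac1\ell\Big)^s\|u\|^2\le e^2\|u\|^2 .
\]
The event $A_s$ is determined before round $s$ and is contained in $A_{s-1}$. We may therefore apply~\eqref{eq:step} $s$ times, ending at $\xi_0=0$. The exponent obtained is at most $48e^2c\|u\|^2+4\rho$, which proves~\eqref{eq:mgf}.

\emph{Aborts.} Every $v\in\mathcal U$ has norm at most $1$. Take $u=\pm\frac1{20}\sqrt{\Lambda/c}\;v$. Markov's inequality gives
\[
  \Pr[A_s,\ \pm v^\top\xi_s>R]\le\exp(-3\Lambda+\Lambda+4\rho)\le e^{-\Lambda}.
\]
A union bound over the two signs, the at most $k+2m$ vectors and the rounds finishes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:mdp}}

We first record a fact about finite storage, in unscaled units.

\begin{lemma}\label{lem:storage}
Suppose there are vectors $w_i\ge0$ with $\|\sum_{i\le s}(d_i-w_i)\|_\infty\le D$ for all $s\le t$. With storage $K'\ge2D+1$, there is no ruin in rounds $1,\dots,t+1$.
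\end{lemma}
\begin{proof}
Fix $j$ and $s\le t$, and let $s_0\le s$ be the last time that budget $j$ equals $K'$. There is no overflow in rounds $s_0+1,\dots,s$. So $B_{s,j}=K'+\sum_{s_0<i\le s}d_{i,j}\ge K'-2D\ge1$, and the next round cannot cause ruin.
\end{proof}

Let $\delta_0=1/(4T^2)$, $\Lambda=\log(2(k+2m)T/\delta_0)$ and $c=3600\Lambda$, so that $R=c$. Solve~\eqref{eq:sdp} with exact estimates and $\bar r_x=\mu^r_x$. Its value $J$ satisfies $\opt_K\le J\le T$. Run \track\ on the solution, which takes at most $T$ rounds, and play arbitrarily afterwards.

By~\eqref{eq:path} and Lemma~\ref{lem:storage}, with storage $K'=6K\sqrt m(R+2)+1$ no round of \track\ causes ruin. Lemma~\ref{lem:track} applies with $\rho=0$ and gives $\Pr[A_s]\ge1-\delta_0$.

Let $v=\sum_x\mu^r_xZ_x/\ell$, so that $\|v\|\le1$. The expected reward from round $s$ of \track\ is
\[
  \Pr[A_s]\,J/\ell+\E[v^\top\xi_{s-1}\one_{A_s}]/c .
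\]
The second term vanishes for $s=1$. For $s\ge2$, apply~\eqref{eq:mgf} at time $s-1$ with $u=-av$, where $a=\frac1{20}\sqrt{\delta_0/c}$. Using $A_s\subseteq A_{s-1}$ and $1+z\le e^z$,
\[
  \Pr[A_s]-a\,\E[v^\top\xi_{s-1}\one_{A_s}]\le e^{\delta_0}\le1+2\delta_0 .
\]
The second term is therefore at least $-3\delta_0/(ac)\ge-\sqrt{\delta_0}$. Summing over the $\lceil\ell\rceil$ rounds, the expected reward is at least $(1-\delta_0)J-T\sqrt{\delta_0}\ge\opt_K-1$.\qed

\section{Proofs for Section~\ref{sec:learn}}\label{app:learn}

\subsection{Proof of Lemma~\ref{lem:clean}}

Fix an arm, a sample size $n\le T$ and a vector $v$ with $\|v\|\le1$. For the unscaled drift $d$, let $W=v^\top d/\sqrt m\in[-1,1]$. Write $a=\E W$ and $q=\E W^2$, let $\hat a,\hat q$ be their empirical versions, and put $\sigma=\lambda/n$.

We have $\E e^{W^2}\le e^{2q}$, $\E e^{-W^2}\le e^{-q/2}$, and $\E e^{\theta W}\le e^{\theta a+\theta^2q}$ for $|\theta|\le1$. Apply Markov's inequality to the sums over the $n$ samples, taking $\theta=\pm\min\{1,\sqrt{\sigma/q}\}$. Except with probability $4e^{-\lambda}$,
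\[
  \hat q\le2q+\sigma,\qquad q\le2\hat q+2\sigma,\qquad|\hat a-a|\le2\sqrt{q\sigma}+2\sigma .
\]
Take a union bound over arms, sample sizes and a $(1/T)$-net of the unit ball with at most $(3T)^m$ points. The total failure probability is at most $4kT(3T)^me^{-\lambda}\le\delta/4$.

Moving $v$ to its nearest net point changes $a,\hat a$ by at most $1/n$ and $q,\hat q$ by at most $2/n$. Since $\lambda\ge10$, we have $1/n\le\sigma/10$. So for every $\|v\|\le1$,
\[
  \hat q\le2q+2\sigma,\qquad q\le2\hat q+3\sigma,\qquad|\hat a-a|\le2\sqrt{(2\hat q+4\sigma)\sigma}+3\sigma .
\]
Recall that $\rho_x=50\sigma$. It follows that
\[
  (\hat a-a)^2\le16\sigma\hat q+50\sigma^2\le\rho_x(\hat q+\rho_x),\qquad
  \tfrac12q\le\hat q+\rho_x\le2q+2\rho_x .
\]
Also $\hat a^2\le\hat q$. For a scale $y$ and a unit vector $u$, take $v=\sqrt m\,u/y$. Then $\|v\|\le1$ and $W=u^\top(d/y)$, so these inequalities give~\eqref{eq:valid}.

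By Hoeffding's inequality, some reward estimate is inaccurate with probability at most $2kTe^{-2\lambda_0}\le\delta/4$.\qed

\subsection{Proof of Lemma~\ref{lem:count}}

Let $W_s=L/n_{x_s}\in[0,1]$. By~\eqref{eq:prob}, its conditional mean is at least $L\omega/(2\ell)$. Since $e^{-z}\le1-z/2$ on $[0,1]$, the conditional mean of $e^{-W_s}$ is at most $e^{-L\omega/(4\ell)}$. Therefore
\[
  \E\Big[\exp\Big(-\sum_sW_s\Big)\one[\text{the call completes}]\Big]\le e^{-L\omega/4}.
\]
Except with probability $e^{-\lambda}$, a completed call thus has $\sum_sW_s\ge L\omega/4-\lambda$. In that case
\[
  \prod_x\frac{n'_x}{n_x}\ge1+\sum_x\frac{n'_x-n_x}{n_x}=1+\frac1L\sum_sW_s\ge0.98+\frac\omega4 .
\]
This proves the lemma.\qed

\subsection{Proof of Lemma~\ref{lem:feasible}}

Treat $y$, the counts $n_x\in[8F,T]$ and the estimates as constants. Let $\theta=\eta/10$, so that $m\theta\le1/1000$. Since $y\ge Cb/(2kF)=2b/\theta$ and $b\ge\one$, we have $(b_j+1)/y_j\le\theta$ for every $j$. In particular $y$ is a scale.

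Consider an independent run of a policy that survives from $b$ with probability at least $1/2$. For this run define
\[
  X_t=S_t/y,\qquad G_t=\sum_jX_{t,j}+F\sum_{s\le t}\frac1{n_{x_s}} .
\]
Let $\tau$ be the first round in which the policy is ruined or $G_t\ge1/4$. If the policy survives, then $G_T\ge-m\theta+F\ge1/4$. Hence $1\le\tau\le T$ always, and $G_\tau\ge1/4$ with probability at least $1/2$.

For $t\le\tau$ we have $X_{t,j}\ge-(b_j+1)/y_j\ge-\theta$. One round increases $G_t$ by at most $m\theta+1/8$. So for $t\le\tau$,
\[
  -m\theta\le G_t\le\tfrac38+m\theta,\qquad\|X_t\|\le\|X_t\|_1\le G_t+2m\theta\le\tfrac12 .
\]
In particular $\bar G=\E G_\tau$ satisfies $1/10\le1/8-m\theta\le\bar G\le1/2$.

Lemma~\ref{lem:relax} with $w_t=0$ gives a $1$-plan with $\ell\ge1$, $h=0$, $g\ge-\theta\one$ and $\sum_jg_j+F\omega=\bar G$. Multiply it by $F/\bar G\in[2F,10F]$. The result is a $10F$-plan with $\ell\ge1$, $h=0$, $g\ge-\eta F\one$ and $\sum_jg_j+F\omega=F$.\qed

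\subsection{Proof of Lemma~\ref{lem:progress}}

The choice of $F$ gives $R=60\sqrt{160FL}\le1000\sqrt{FL}\le\eta F$. Since $h=0$, we have $H=0$ and $w_s=0$. By~\eqref{eq:path}, after $s$ rounds of the phase
\[
  \frac{B_{t,j}}{Y_j}\ge1+\frac1k\Big(\frac s\ell\cdot\frac{g_j}F-\eta\Big)\ge1-\frac{3\eta}k .
\]
This is the first claim.

Let $\gamma_j=g_j/F+\eta\ge0$ and $\Gamma=\sum_j\gamma_j$, so that $\Gamma+\omega\ge1$. At completion $s/\ell\in[1,2]$, and hence
\[
  \frac{B_{t,j}}{Y_j}\ge1+\frac{\gamma_j-3\eta}k\ge\Big(1-\frac{3\eta}k\Big)\Big(1+\frac{\gamma_j}k\Big).
\]
By Bernoulli's inequality, $\prod_j(B_{t,j}/Y_j)^k\ge(1-3m\eta)(1+\Gamma)\ge0.97(1+\Gamma)$. So $\Phi$ is multiplied by at least
\[
  0.97(1+\Gamma)\Big(0.98+\frac\omega4\Big)\ge0.97\Big(0.98+\frac{\Gamma+\omega}4\Big)\ge0.97\cdot1.23>e^{1/6},
\]
which is the second claim.\qed

\subsection{Proof of Theorem~\ref{thm:main}}

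Any plan found in Line~\ref{line:plan} has $\omega\le1+m\eta\le2$, so $\rho\le2L$. Thus $\Lambda=8L\ge4\rho$ and $c=20F\ge\max\{10F+5\rho,\,3600\Lambda\}$. Also $R\le\eta F\le c/2$ and $n_x\ge8F\ge L$. So Lemmas~\ref{lem:track} and~\ref{lem:count} apply, conditionally on the past, to every call that starts with valid estimates.

Call such a call \emph{bad} if it aborts, or if it completes and violates the inequality of Lemma~\ref{lem:count}. There are at most $T$ calls, so a bad call occurs with probability at most
\begin{equation}\label{eq:bad}
  T\big(2(k+2m)T+1\big)e^{-\lambda}\le7kmT^2e^{-\lambda}\le\delta/2 .
\end{equation}
With probability at least $1-\delta$, the clean event holds and no call is bad. Assume this from now on.

During the initial pulls, every budget is at least $B_{0,j}-8kF\ge\frac34B_{0,j}$. Let $Y^{(1)}\ge2\cdot\one$ be the budget at the start of the first phase. At all later times $B_{t,j}\le Y^{(1)}_j+T\le TY^{(1)}_j$ and $n_x\le T$. So $\Phi$ never exceeds $T^{km+k}\le T^{2km}$ times its value at the start of the first phase.

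We show by induction on $p$ that phase $p$ does not fail and keeps $B_t\ge B_0/2$. Suppose this holds for all earlier phases. Then phase $p$ starts with $Y\ge B_0/2\ge Cb/2$. By Lemma~\ref{lem:feasible} it finds a plan, and its call is not bad, so it does not fail.

By Lemma~\ref{lem:progress}, the earlier phases multiplied $\Phi$ by at least $e^{(p-1)/6}$. Hence $p\le12km\log T+1\le14km\log T$. By the same lemma, throughout phase $p$,
\[
  B_t\ge\Big(1-\frac{3\eta}k\Big)^pY^{(1)}\ge(1-42\,m\eta\log T)\,Y^{(1)}\ge0.79\cdot\tfrac34B_0\ge\tfrac12B_0 .
\]
This completes the induction. Each phase solves one SDP, so it also gives the bound on the number of SDPs.\qed

\subsection{Proof of Corollary~\ref{cor:violation}}

Let $b^*$ be the least positive integer for which $b^*\one$ is sufficient. Markov's inequality gives $b^*\le1+2\inf\E[D_T]$, where the infimum is over policies.

Take $\delta=1/T$. For $i=0,1,\dots$, run a fresh copy of \grow\ with horizon $T$ and notional budget $2^iC\one$. Move to the next copy when the current one fails or a notional budget becomes negative. Copy $i$ lowers each coordinate of $S_t$ by at most $2^iC+1$.

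Let $i^*$ be the first index with $2^{i^*}\ge b^*$. If copy $i^*$ is reached, then by Theorem~\ref{thm:main} it lasts to the end with probability at least $1-1/T$. Since $D_T\le T$ always,
\[
  \E[D_T]\le\sum_{i\le i^*}(2^iC+1)+1\le8Cb^*+1 ,
\]
which proves the corollary.\qed

\subsection{Proof of Theorem~\ref{thm:reward}}

\paragraph{Algorithm}
Set $\delta=1/T$, $y=3K\sqrt m\,\one$, $\Lambda=4L$, $c=3600\Lambda/\epsilon^2$ and $P=\lceil5k\log T\rceil+1$. Then $R=\epsilon c=3600\Lambda/\epsilon$. Pull each arm $L$ times, and then repeat the following phase.
\begin{enumerate}
\item Solve~\eqref{eq:sdp} with the empirical estimates, taking $\bar r_x$ to be the empirical mean reward plus $\sqrt{\lambda_0/n_x}$.
\item Multiply the solution by $\alpha=\min\{1,1/\omega\}$ and call \track\ on the result.
\end{enumerate}
Stop after an infeasible program, an abort, a phase with $\alpha=1$, or $P$ phases. Play arbitrarily afterwards.

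The executed plan is a $1$-plan with $\|g\|\le1$ and novelty at most $1$, so it has $\rho\le L$. If $\alpha<1$, its novelty is exactly $1$, and so its length is still at least $1$. Thus the parameters meet the conditions of Lemmas~\ref{lem:track} and~\ref{lem:count}.

\paragraph{Storage}
By~\eqref{eq:path}, Lemma~\ref{lem:storage} applies with $D=kL+3K\sqrt m\,P(R+2)$. Hence storage $K'=2D+1=O(Kkm^{3/2}\log^2(kT)/\epsilon)$ prevents ruin until the algorithm stops. Its expected reward is therefore at least $\E\sum_t\sum_x\pi_{t,x}\mu^r_x$, where $t$ ranges over the rounds of all phases.

\paragraph{Reward}
By Lemma~\ref{lem:clean} and the calculation in~\eqref{eq:bad}, with probability at least $1-1/T$ the clean event holds and no call is bad. Assume this. By Corollary~\ref{cor:sdp}, every program is feasible and has value at least $\opt_K$.

Each completed phase with $\alpha<1$ multiplies $\prod_xn_x\le T^k$ by at least $1.23>e^{1/5}$. There are therefore fewer than $P$ such phases. So either a phase with $\alpha=1$ completes, or the phases occupy all rounds after the first $kL$.

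By~\eqref{eq:prob}, each round of a phase has $\sum_x\pi_{t,x}\bar r_x\ge(1-\epsilon)\opt_K/\ell$, where $\ell\le T$ is the length of the plan before multiplication by $\alpha$. In both cases,
\[
  \sum_t\sum_x\pi_{t,x}\bar r_x\ge(1-\epsilon)\opt_K-kL .
\]
Again by~\eqref{eq:prob}, each phase contributes at most $2(1+\epsilon)\le3$ to $\sum_t\sum_x\pi_{t,x}/n_x$. So Cauchy--Schwarz gives
\[
  \sum_t\sum_x\pi_{t,x}(\bar r_x-\mu^r_x)\le2\sum_t\sum_x\pi_{t,x}\sqrt{\lambda_0/n_x}\le2\sqrt{3\lambda_0PT}.
\]
The excluded event costs at most $1$ in expectation. The expected reward is thus at least $(1-\epsilon)\opt_K-kL-2\sqrt{3\lambda_0PT}-1$.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Consider $k$ arms with reward $1$ and drifts in $\{\pm1\}$. In instance $i\in\{1,\dots,k\}$, arm $i$ has mean drift $a+\zeta$ and the others have mean drift $a$, where $a,a+\zeta\in[-1/2,1/2]$. In instance $0$, all have mean drift $a$. Any further arms are the same in all instances.

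Let $\nu_i$ count the pulls of arm $i$ in the first $T_0$ rounds. The Kullback--Leibler divergence between the two drift distributions is at most $2\zeta^2$. The chain rule and Pinsker's inequality give $\E_i\nu_i\le\E_0\nu_i+T_0\zeta\sqrt{\E_0\nu_i}$. Averaging over $i$, if $k\ge16$ and $T_0\le k/(256\zeta^2)$, then some $i$ satisfies
\begin{equation}\label{eq:needle}
  \E_i\nu_i\le T_0/k+T_0\zeta\sqrt{T_0/k}\le T_0/8 .
\end{equation}

\paragraph{Part (i)}
Take $a=-1/b$, $\zeta=2/b$ and $T_0=\lfloor kb^2/1024\rfloor$. By the gambler's ruin formula, always pulling the good arm from budget $b$ leads to ruin with probability at most $\big(\frac{b-1}{b+1}\big)^{b+1}\le e^{-2}$. So $b$ is sufficient.

For the learner, take $i$ as in~\eqref{eq:needle}, and let $\tau$ be the minimum of $T_0$ and the ruin time. Survival with probability $1/2$ gives $\E_i\tau\ge T_0/2$. Hence
\[
  -B_0-1\le\E_iS_\tau=\frac{2\E_i\nu_i-\E_i\tau}b\le-\frac{T_0}{4b},
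\]
and so $B_0\ge kb/4096-2$.

\paragraph{Part (ii)}
Let $\gamma=4\log T/K\le1/4$. One of the $k$ arms is a charger, with reward $0$ and deterministic drift $\gamma$. The other $k-1$ arms are as above, with $\zeta=\sqrt{k/T}/16$ and $a=-\gamma-\zeta$. Then $\zeta T=16K'$, and $K'\ge kK$ implies $\zeta\le1/K\le\gamma$. The first inequality of~\eqref{eq:needle}, with $k-1\ge15$ arms and $T_0=T$, gives an $i$ with $\E_i\nu_i\le T/7$.

Let $\nu$ count the learner's pulls of rewarding arms. Its cumulative drift at termination is at least $-K'-1\ge-2K'$. So
\[
  -2K'\le\gamma(T-\E_i\nu)-(\gamma+\zeta)\E_i\nu+\zeta T/7 .
\]
Rearranging, and using $2\gamma+\zeta\le3\gamma$, its expected reward is at most
\[
  \E_i\nu\le\frac T2-\frac{5\zeta T/14-2K'}{2\gamma+\zeta}\le\frac T2-\frac{K'}\gamma .
\]

Now consider the policy that pulls the charger when $S_{t-1}<1$ and arm $i$ otherwise. First let it run for $T$ rounds, ignoring ruin. It keeps $S_t\ge0$. A pull of the charger increases $e^{\gamma S_t}$ by at most $1$. A pull of arm $i$ multiplies its conditional mean by $\cosh\gamma-\gamma\sinh\gamma\le1$. Hence $\E e^{\gamma S_t}\le2T$ for all $t\le T$.

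Markov's inequality now gives $\Pr[\max_tS_t>K]\le2T^{-2}$, and Jensen's inequality gives $\E S_T\le K$. The policy therefore pulls arm $i$ at least $T/2-K/(2\gamma)$ times in expectation. With storage $K$, its budget is at least $S_t$ as long as $S$ has not exceeded $K$. So $\opt_K\ge T/2-K/(2\gamma)-1$.

Since $K\le K'/16$, the learner falls short of $\opt_K$ by at least
\[
  \frac{K'}{2\gamma}=\frac{KK'}{8\log T}=\frac{kK}{2^{19}K'\log T}\cdot T .
\]
As $\opt_K\le T$, this proves part (ii).\qed

\end{document}
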